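# WHEN ROUTER NOISE REPAIRS A LOAD-BALANCING LOSS: SHARP THRESHOLDS FOR STOCHASTIC SWITCH ROUTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Switch auxiliary loss $L_{\rm sw}=N\sum_i f_iP_i$ equals 1 at a balanced load. Under deterministic top-1 routing, it was recently shown to fall to about $4/N$ when half the experts are unused. Many routers, however, are trained with noisy logits. We ask which noise removes this reward for dead experts. Among i.i.d. additive noises, exactly one restores the minimum of 1, up to translation: the Gumbel noise that samples the expert from its softmax gate. For sampling at temperature $\tau$, we prove, uniformly in $\tau$, that

$$\inf L_{\rm sw}=(1+o(1))\,\frac{C_\tau N^{\gamma}}{(N^{\gamma}+1)^2},\qquad \gamma=\frac{|1-\tau|}{1+\tau},$$

with an explicit $C_\tau\in[4,5]$. At every fixed $\tau\ne1$, all near-minimizers still starve half the experts. For an arbitrary continuous noise law, we bound the infimum on both sides by comparing two tails. For Gaussian noise added before the softmax, this gives a sharp threshold at standard deviation $\sqrt{2\log N}$: the infimum decays polynomially below it and stays bounded away from zero above it. If Gaussian noise affects only the selection, every variance fails, and the best choice leaves an infimum of $N^{-(2-\sqrt2)/8+o(1)}$.

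## 1 INTRODUCTION

A sparse mixture-of-experts layer uses its capacity well only when tokens are spread across its $N$ experts. The usual regularizer for this purpose is the Switch loss (Fedus et al., 2022),

$$L_{\rm sw}=N\langle f,P\rangle,$$

where $f_i$ is the fraction of tokens sent to expert $i$ and $P_i$ is its mean gate probability. Liu et al. (2027) proved that, for argmax routing and $N\ge3$, its infimum is $N/\lfloor(N+1)^2/4\rfloor$. Their extremal routers place nearly all soft mass on about $N/2$ experts that are never selected.

That construction rests on near-ties. Every unused expert loses every token by an arbitrarily small margin, so a little noise in the logits would give it work. Such noise has been part of sparse routing from the beginning (Shazeer et al., 2017; Riquelme et al., 2021). This raises a question: **which noise, and how much of it, stops the loss from rewarding dead experts?**

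We show that the reward survives substantial noise. Take $N=256$ and sample the expert at temperature $1/2$, that is, in proportion to its squared gate probability. Let each token give probability $1/5$ to a uniformly chosen expert in the first half and $1/160$ to every expert in the second half. The second half then holds $4/5$ of the soft mass and $1/9$ of the load, so

$$L_{\rm sw}=2\Big(\frac89\cdot\frac15+\frac19\cdot\frac45\Big)=\frac8{15}<1.$$

In this example, one token's gate and its dispatch distribution overlap little, and relabeling experts across tokens converts the small overlap into a small loss. We prove that this mechanism controls the infimum for every continuous noise law.

The answer depends on where the noise enters. With *clean gates*, it affects only the selection. With *noisy gates*, the softmax also sees the perturbed logits. We treat both conventions.

**Contributions.**

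1. **Reduction and uniqueness.** We bound the infimum on both sides by the smallest overlap on a single token. For $N\ge3$, the minimum is 1 only for clean gates with standard Gumbel noise (Section 3).
2. **Sharp asymptotics at every temperature.** We determine the exponent, the leading constant, and the transition window $\tau=1+O(1/\log N)$. At fixed $\tau\ne1$, near-optimal routers put their load on one half of the experts and their soft mass on the other (Section 4, Appendix A).
3. **General and Gaussian noise.** We prove a two-sided tail estimate, characterize the fixed noise laws whose infimum stays bounded away from zero, and compute the exact Gaussian exponents under both conventions (Sections 5–6, Appendices B–C).

## 2 SETUP

Tokens are drawn from a nonatomic probability space. A router is any measurable map from tokens to logits $z\in\mathbb R^N$, with $N\ge2$. A *noise* is a real random variable $\xi$ with a continuous distribution function. Its law may depend on $N$, but not on the token or the router. For independent copies $\xi_i$, define

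$$c_i^\xi(z)=\Pr\{z_i+\xi_i>z_j+\xi_j\text{ for all }j\ne i\}.$$

Let $G$ be standard Gumbel, so $\Pr(G\le t)=\exp(-e^{-t})$. The Gumbel-max identity states that $c^G(z)=\operatorname{softmax}(z)$.

A token's dispatch distribution is $q=c^\xi(z)$. Its clean gate is $\operatorname{softmax}(z)$. Its noisy gate is $\operatorname{softmax}\big((z_i+\xi_i)_i\big)$, whose mean over the noise is $c^{\xi+G}(z)$ with $G$ independent of $\xi$. In both cases the mean gate is

$$p=c^\eta(z),\qquad \eta=\begin{cases}G&\text{for clean gates},\\ \xi+G&\text{for noisy gates}.\end{cases}$$

Averaging over tokens gives

$$f=\mathbb Eq,\qquad P=\mathbb Ep,\qquad L=L_{\rm sw}=N\langle f,P\rangle,\qquad \Lambda_N=\inf_{\text{routers}}L. \tag{1}$$

This is the population top-1 loss before capacity truncation. Equal logits give $L=1$, so $\Lambda_N\le1$. Adding a constant to $\xi$ or $\eta$ changes none of these quantities.

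Our constructions *mask* some experts by giving them logit $-\infty$. By dominated convergence, their losses are limits of finite-logit losses. We write $u_S$ for the uniform distribution on $S\subseteq[N]$, $u=u_{[N]}$, and $p(S)=\sum_{i\in S}p_i$. Logarithms are natural, and $\asymp$ means that a ratio is bounded above and below by positive constants.

## 3 THE SINGLE-TOKEN PROBLEM

We measure the overlap of $p$ and $q$ by their Bhattacharyya coefficient (Bhattacharyya, 1943). For a token with $m$ available experts, let

$$\phi_m=\inf_{z\in\mathbb R^m}\Big(\sum_{i=1}^m\sqrt{p_i(z)q_i(z)}\Big)^2.$$

**Theorem 3.1** (Single-token reduction)**.** *For any noises $\xi,\eta$ and $1\le m<N$,*

$$\phi_N\le\Lambda_N\le\frac N{N-m}\,\phi_m. \tag{2}$$

*Proof.* Put $h_i=\sqrt{f_iP_i}$. Cauchy–Schwarz over tokens gives $h_i\ge\mathbb E\sqrt{p_iq_i}$. Cauchy–Schwarz over experts then gives

$$\sqrt L\ge\sum_ih_i\ge\mathbb E\sum_i\sqrt{p_iq_i}\ge\sqrt{\phi_N}. \tag{3}$$

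For the upper bound, fix $z\in\mathbb R^m$ and put $b_i=\sqrt{p_iq_i}$ and $b=\sum_ib_i$. An expert with the largest logit has $p_i,q_i\ge1/m$, so $b>0$. Form $m$ disjoint groups of experts with sizes $n_i=1+\lfloor(N-m)b_i/b\rfloor$. These sizes sum to at most $N$.

Each token chooses one uniform member of every group, gives the member from group $i$ the logit $z_i$, and masks all other experts. A member of group $i$ has load $q_i/n_i$ and soft mass $p_i/n_i$. Hence $L=N\sum_ib_i^2/n_i\le Nb^2/(N-m)$. ∎

The same proof applies to argmax routing, where $\phi_m=1/m$. It gives $1/N\le\Lambda_N\le N/\lfloor N^2/4\rfloor$, which explains the order of the noiseless value.

When $\phi_N$ is near 1, a loss near 1 certifies balance. Let $\delta=2-2\sqrt{\phi_N}$. By Eq. (3), $\|h-u\|_1^2\le N\|h-u\|_2^2\le L-1+\delta$. Also $\|f-h\|_1\le\|\sqrt f-\sqrt P\|_2\le\sqrt\delta$. Therefore

$$\|f-u\|_1\le\sqrt{L-1+\delta}+\sqrt\delta. \tag{4}$$

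We next determine when the minimum is exactly 1.

**Theorem 3.2** (Uniqueness of the exact repair)**.** *Let $N\ge3$. With clean gates, $\Lambda_N=1$ if and only if $\xi$ has the law of $G$ plus a constant. With noisy gates, $\Lambda_N<1$ for every noise.*

*Proof.* If $p(z)=q(z)$ for all $z$, then $L=N\|f\|_2^2\ge1$. Conversely, fix $z$ with distributions $p,q$, and use it on a fraction $1/N$ of the tokens. On each remaining token, leave a single expert unmasked, choosing expert $i$ with probability $(1-(p_i+q_i)/2)/(N-1)$. Then

$$f=u+\frac{q-p}{2N},\qquad P=u-\frac{q-p}{2N},\qquad L=1-\frac{\|p-q\|_2^2}{4N}.$$

Thus $\Lambda_N=1$ exactly when $c^\xi\equiv c^\eta$.

The remaining step is classical (Kotlarski, 1967; Yellott, 1977), and we include its proof. With three experts unmasked, $c_3^\xi$ determines the law of $(\xi_1-\xi_3,\xi_2-\xi_3)$. So $c^\xi\equiv c^\eta$ implies the following identity of characteristic functions:

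$$\hat\xi(s)\hat\xi(t)\hat\xi(-s-t)=\hat\eta(s)\hat\eta(t)\hat\eta(-s-t).$$

For $\eta=G$, the function $\hat G(t)=\Gamma(1-\mathrm it)$ has no zeros. Let $\psi=\hat\xi/\hat G$. Taking $s=-t$ gives $|\psi(t)|^2=\psi(t)\psi(-t)=1$, and then $\psi(s+t)=\psi(s)\psi(t)$. Continuity forces $\psi(t)=e^{\mathrm ict}$ for a real $c$.

For $\eta=\xi+G$, taking $s=-t$ near zero gives $|\hat G(t)|=1$. This contradicts $|\hat G(t)|^2=\pi t/\sinh(\pi t)<1$ for $t\ne0$. ∎

## 4 SHARP GEOMETRY AT EVERY TEMPERATURE

We now ask how accurately the exact repair must be tuned. Use clean gates and $\xi=\tau G$, so that $q=\operatorname{softmax}(z/\tau)$. Define

$$\gamma=\frac{|1-\tau|}{1+\tau},\qquad \theta=\frac{1+\gamma}2,\qquad c_\theta=\frac1{\theta^\theta(1-\theta)^{1-\theta}},\qquad K_N=4^\theta c_\theta N^{-\gamma}.$$

The constant $C_\tau=4^\theta c_\theta$ lies in $[4,5]$.

**Theorem 4.1** (Sharp infimum under temperature sampling)**.** *As $N\to\infty$, uniformly over $\tau\in(0,\infty)$,*

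$$\Lambda_N=(1+o(1))\,\frac{K_N}{(1+N^{-\gamma})^2}. \tag{5}$$

As $\tau\downarrow0$, the main term becomes $4N/(N+1)^2$, the exact noiseless value for odd $N$. At $\tau=1$ it equals 1. For $\tau=1+t/\log N$ with $t$ fixed, the theorem gives $\Lambda_N\to\operatorname{sech}^2(t/4)$. The infimum stays bounded away from zero exactly when $\tau=1+O(1/\log N)$.

Replacing $z$ by $z/\tau$ and exchanging $p$ with $q$ turns $\tau$ into $1/\tau$ and preserves $L$. We may therefore assume

$$q_i\propto p_i^\beta,\qquad \beta=\max\{\tau,1/\tau\},\qquad \theta=\frac\beta{1+\beta}.$$

To prove uniformity, it suffices to establish Eq. (5) along every sequence of pairs $(N,\tau)$ with $N\to\infty$ and $N^{-\gamma}\to\lambda\in[0,1]$.

### 4.1 A two-block construction

Split the experts into sets $A,D$ of sizes $a=\lfloor N/2\rfloor$ and $d=\lceil N/2\rceil$. Set

$$w=c_\theta d^{-\gamma},\qquad y=\theta w,\qquad y'=(1-\theta)w.$$

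These satisfy $y^\beta y'=d^{1-\beta}$. Each token gives logit $\log(dy)$ to one uniform member of $A$, masks the rest of $A$, and gives logit zero to all of $D$. Then $p(A)/p(D)=y$ and $q(D)/q(A)=y'$. Hence, uniformly in $\tau$,

$$L=\frac{N(y/a+y'/d)}{(1+y)(1+y')}=\big(1+O(1/N)\big)\frac{K_N}{(1+y)(1+y')}.$$

If $\lambda=0$, then $y,y'\to0$. If $\lambda>0$, then $\theta\to1/2$ and $y,y'\to\lambda$. This proves the upper bound in both cases. The example in Section 1 is this construction with $y=1/4$ and $y'=1/8$.

### 4.2 Optimality via a blockwise overlap inequality

To recover the sharp constant, we apply the argument of Eq. (3) separately to two sets of experts. We then combine the two overlaps with exponents that cancel the normalizing constant of $q$.

**Lemma 4.2.** *For every $N\ge2$ and $\tau>0$, every router satisfies $L\ge K_N/(1+\sqrt{K_N})^2$.*

*Proof.* We may assume $L<1$, so $f\ne P$. The sets $A=\{i:f_i\ge P_i\}$ and $D=[N]\setminus A$ are then nonempty. Call their sizes $a,d$. By Eq. (3),

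$$P(A)+f(D)=\sum_i\min\{f_i,P_i\}\le\sum_ih_i\le\sqrt L. \tag{6}$$

For a given token, put $\rho=\|p\|_\beta$, so that $q_i=(p_i/\rho)^\beta$. Define

$$X=\sum_{i\in A}q_i^{1/(2\theta)},\qquad Y=\frac1d\sum_{j\in D}(dp_j)^{(1+\beta)/2},\qquad W=X^\theta Y^{1-\theta}.$$

Since $2\theta\ge1$, we have $X\ge q(A)$. Convexity gives $Y\ge p(D)^{(1+\beta)/2}$. Consequently,

$$W\ge q(A)^\theta p(D)^{1/2}\ge q(A)p(D)\ge1-q(D)-p(A). \tag{7}$$

The overlaps $B_S=\sum_{i\in S}\sqrt{p_iq_i}$ satisfy

$$B_A=\rho^{1/2}X,\qquad B_D=\rho^{-\beta/2}d^{(1-\beta)/2}Y.$$

Because $\theta=\beta(1-\theta)$, the token-dependent factor $\rho$ cancels from their weighted geometric mean:

$$B_A^\theta B_D^{1-\theta}=d^{-\gamma/2}W. \tag{8}$$

Let $b_S=\mathbb EB_S$, and recall that $\sum_{i\in S}h_i\ge b_S$. Apply, in order, Cauchy–Schwarz within each set, weighted AM–GM, and Hölder's inequality with Eq. (8). This yields

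$$\frac LN=\sum_ih_i^2\ \ge\ \frac{b_A^2}a+\frac{b_D^2}d\ \ge\ c_\theta\frac{(b_A^\theta b_D^{1-\theta})^2}{a^\theta d^{1-\theta}}\ \ge\ c_\theta\frac{(\mathbb EW)^2}{(ad)^\theta}. \tag{9}$$

Finally, $ad\le N^2/4$, and Eqs. (6)–(7) give $\mathbb EW\ge1-\sqrt L$. Thus $L\ge K_N(1-\sqrt L)^2$, which rearranges to the claim. ∎

When $\lambda=0$, we have $K_N\to0$, and the lemma proves the lower bound in Theorem 4.1.

Suppose instead that $\lambda>0$. For a given token, let $S=\{i:p_i\ge\max_jp_j/(N\log N)\}$. Both $p(S)$ and $q(S)$ are at least $1-1/\log N$. On $S$, the ratios $t_i=\sqrt{q_i/p_i}$ lie in an interval $[m,Rm]$ with $m>0$ and

$$R=(N\log N)^{(\beta-1)/2}\longrightarrow1/\lambda.$$

We use the reverse Cauchy–Schwarz argument of Diaz & Metcalf (1963). Summing $p_i(t_i-m)(Rm-t_i)\ge0$ over $S$ gives

$$(1+R)m\sum_{i\in S}\sqrt{p_iq_i}\ge q(S)+Rm^2p(S)\ge2m\sqrt R\,\Big(1-\frac1{\log N}\Big).$$

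Hence $\liminf\phi_N\ge4\lambda/(1+\lambda)^2$. Since $K_N\to4\lambda$, Theorem 3.1 completes the proof of Theorem 4.1. ∎

### 4.3 Near-optimal values force half the experts to starve

Under sampling, every finite-logit expert has positive load. The half-dead structure nevertheless persists in total variation (TV).

**Proposition 4.3** (Half-dead limit)**.** *Fix $\tau\ne1$, and for each $N$ take a router with $L\le(1+o(1))\Lambda_N$. There are partitions $[N]=A\cup D$ such that*

$$|A|/N\to\tfrac12,\qquad \mathrm{TV}(f,u_A)\to0,\qquad \mathrm{TV}(P,u_D)\to0.$$

The fraction $1/2$ does not depend on the temperature, because the set sizes enter the last term of Eq. (9) only through $ad$. Appendix A obtains uniformity within the two sets from the other near-equality conditions.

## 5 ARBITRARY NOISE

For general noise, $q$ has no closed form. We show that it suffices to compare the upper tails of $\xi$ and $\eta$ down to probabilities of about $1/N$. For $0<r<1$, let

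$$U(r)=\sup\{t:\Pr(\xi>t)\ge r\},\qquad V(r)=\sup\{t:\Pr(\eta>t)\ge r\}.$$

Both functions decrease, and $\Pr(\xi>U(r))=\Pr(\eta>V(r))=r$. For real $n\ge2$ and $0<\kappa\le1$, define

$$H_n(\kappa)=\sup_{1/n\le r\le1/2}\big[U(r)-V(\kappa r)\big]+\sup_{1/n\le r\le1/2}\big[V(r)-U(\kappa r)\big], \tag{10}$$

$$\kappa_n=\sup\{\kappa\in(0,1]:H_n(\kappa)\le0\}.$$

The condition $H_n(\kappa)\le0$ says that some translation of $\eta$ makes both suprema nonpositive. After that translation, whenever one tail probability lies in $[1/n,1/2]$, the other is at least $\kappa$ times as large. The function $H_n$ is nondecreasing in $\kappa$. Monotonicity of $U$ and $V$ gives $H_n(2/n)\le0$, so $\kappa_n\ge2/n$.

**Theorem 5.1** (Tail comparison)**.** *For all noises $\xi,\eta$ and all $N\ge27$,*

$$\frac{\kappa_{4N}}{64}\ \le\ \Lambda_N\ \le\ 6(\log N)\,\kappa_{N/(4\log N)}. \tag{11}$$

### 5.1 Comparable tails force overlap

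Fix $\kappa<\kappa_{4N}$ and translate $\eta$ so that both suprema in $H_{4N}(\kappa)$ are nonpositive. Given $z$, continuity lets us choose thresholds $t,t'$ for which

$$r_i=\Pr(z_i+\xi>t),\qquad r_i'=\Pr(z_i+\eta>t')$$

satisfy $\sum_ir_i=\sum_ir_i'=1/2$. An expert wins whenever it alone exceeds the threshold. Therefore $q_i\ge r_i\prod_{j\ne i}(1-r_j)\ge r_i/2$, and likewise $p_i\ge r_i'/2$.

By symmetry, assume $t\ge t'$. If $r_i\ge1/(4N)$, then

$$t'-z_i\le t-z_i\le U(r_i)\le V(\kappa r_i),$$

so $r_i'\ge\kappa r_i$. The values $r_i$ at these indices sum to at least $1/4$. Thus $\sum_i\sqrt{p_iq_i}\ge\sqrt\kappa/8$ for every $z$. Applying Theorem 3.1 and letting $\kappa\uparrow\kappa_{4N}$ proves the lower bound.

### 5.2 Incomparable tails allow starvation

We prove a more flexible upper bound. If $M\ge1$ and $\lceil Mn\rceil\le\lfloor N/2\rfloor$, then

$$\Lambda_N\le\frac{N^2}{\lfloor N^2/4\rfloor}\Big(e^{-M}+\big(M+\tfrac12\big)\kappa_n\Big). \tag{12}$$

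This is trivial if $\kappa_n=1$. Otherwise take $\kappa\in(\kappa_n,1]$. Since $H_n(\kappa)>0$, there are $r,r'\in[1/n,1/2]$ and $\ell\in\mathbb R$ with

$$U(\kappa r')-U(r)\le\ell\le V(r')-V(\kappa r).$$

Split the experts into halves $A,D$ as in Section 4.1. Each token gives logit $\ell$ to a uniform subset of $A$ of size $\lceil M/r\rceil$. It gives logit zero to a uniform subset of $D$ of size $\lceil M/r'\rceil$, and masks the other experts.

Under $\xi$, the winner can lie in $D$ only if no member of $A$ exceeds $\ell+U(r)$ or some member of $D$ does. This threshold is at least $U(\kappa r')$, so

$$q(D)\le(1-r)^{M/r}+\lceil M/r'\rceil\kappa r'\le e^{-M}+\big(M+\tfrac12\big)\kappa=:\epsilon.$$

Under $\eta$, the threshold $V(r')\ge\ell+V(\kappa r)$ similarly gives $p(A)\le\epsilon$. Both $f$ and $P$ are constant within each half. Hence

$$L=N\Big(\frac{q(A)p(A)}a+\frac{q(D)p(D)}d\Big)\le\frac{N^2\epsilon}{ad}.$$

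Letting $\kappa\downarrow\kappa_n$ proves Eq. (12).

Now take $M=\log N$ and $n=N/(4\log N)$, which is at least 2 for $N\ge27$. Since $e^{-M}\le\kappa_n/2$, the bound is at most $4.01(1+\log N)\kappa_n\le6(\log N)\kappa_n$. This proves Theorem 5.1. ∎

### 5.3 Fixed noise laws

**Corollary 5.2.** *Suppose the law of $\xi$ does not depend on $N$. Then $\Lambda_N\to\inf_m\phi_m$. The limit is positive if and only if, as $t\to\infty$,*

$$\Pr(\xi>t)\asymp\begin{cases}e^{-t}&\text{for clean gates},\\ \mathbb E\min\{1,e^{\xi-t}\}&\text{for noisy gates}.\end{cases}$$

Appendix B gives the proof. Standard logistic, Laplace and exponential noise meet the condition for clean gates, but fail it at every other scale. For noisy gates, $\tau G$ meets it exactly when $\tau>1$. Any noise with $\mathbb Ee^\xi<\infty$ has tail $o(e^{-t})$ and fails under both conventions. This includes all bounded and all Gaussian noises.

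## 6 GAUSSIAN NOISE

A fixed Gaussian variance is insufficient, so we let it grow. Let $\xi\sim\mathcal N(0,\sigma^2)$, where $\sigma=s_N\sqrt{2\log N}>0$ and $s_N\to s\in[0,\infty]$. Define

$$\alpha(s)=\big(\sqrt{1+s^2}-\sqrt2\,s\big)_+^2,\qquad \omega(s)=\begin{cases}(\sqrt2-1)^2s^2,&s\le1,\\ \big(\sqrt{s^2+2s-1}-s\big)^2,&s\ge1,\end{cases}$$

with $\alpha(\infty)=0$ and $\omega(\infty)=1$. Note that $\alpha(s)>0$ exactly when $s<1$.

**Theorem 6.1** (Gaussian exponents and threshold)**.**

*(a) With noisy gates, $\Lambda_N=N^{-\alpha(s)+o(1)}$. Moreover, for every $N$ and $\sigma$,*

$$\Lambda_N\ge\phi_N\ge\Big(1-\frac{\sqrt{2\log N}}\sigma\Big)_+^2. \tag{13}$$

*(b) With clean gates, $\Lambda_N=N^{-\max\{\alpha(s),\,\omega(s)\}+o(1)}$. Consequently,*

$$\sup_{\sigma>0}\Lambda_N=N^{-(2-\sqrt2)/8+o(1)}, \tag{14}$$

*and $\sigma^2=\frac{2+\sqrt2}4\log N$ achieves this exponent.*

*Proof.* Appendix C computes both exponents from Theorem 5.1. We prove the other two assertions here.

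For Eq. (13), fix $z$, let $Z$ be a standard Gaussian vector, and set $\pi=\operatorname{softmax}(z+\sigma Z)$. With $I=\arg\max_i\pi_i$, both $p_i$ and $q_i$ are at least $\mathbb E_Z[\pi_i\mathbf 1\{I=i\}]$. Therefore

$$\sum_i\sqrt{p_iq_i}\ge\mathbb E_Z\max_i\pi_i\ge\mathbb E_Z\|\pi\|_2^2.$$

Gaussian integration by parts gives

$$\sigma\big(1-\mathbb E_Z\|\pi\|_2^2\big)=\mathbb E_Z\langle Z,\pi\rangle\le\mathbb E_Z\max_iZ_i\le\sqrt{2\log N}.$$

Together with Theorem 3.1, these inequalities prove Eq. (13).

For Eq. (14), note that $\alpha$ is nonincreasing and $\omega$ is increasing. They meet where $\sqrt{1+s^2}=(2\sqrt2-1)s$, that is, at $s^2=(2+\sqrt2)/8$. Their common value is $(2-\sqrt2)/8$. Every sequence $s_N$ has a subsequence converging in $[0,\infty]$, so no choice of variances gives a smaller exponent. ∎

The two exponents in part (b) come from opposite constructions. When the noise is weak, the gate favors a very large group of experts that seldom wins the selection. When the noise is strong, the gate favors a few high-logit experts, which lose the selection to a larger group with lower logits. Noisy gates rule out the second construction. By Eqs. (4) and (13), they also make a loss of at most $1+o(1)$ a certificate of balance once $\sigma/\sqrt{\log N}\to\infty$.

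## 7 RELATED WORK

The closest work is Liu et al. (2027), who solve the noiseless problem exactly, classify its extremal loads, and prove stability. Tao et al. (2026) also derive the two-expert infimum and give the construction with unused experts. The router in Section 4.1 is that construction with an optimized logit margin. The noiseless lower bound of Liu et al. uses the vertices of argmax cells. Noisy dispatch has no such cells, and our lower bounds use overlap instead.

Shazeer et al. (2017) add Gaussian noise with a learned scale, and Riquelme et al. (2021) add Gaussian noise of standard deviation $1/N$ before the softmax. Both use balancing losses other than $L_{\rm sw}$. Fedus et al. (2022) compare softmax sampling with input jitter, and Li et al. (2026) examine Gumbel-perturbed routing at several scales. Analyses that identify $f$ with $P$ (Su & Liu, 2026; Mouzouni, 2026) reduce the Switch loss to a squared norm. That reduction is evidently exact when experts are sampled from the gate. Theorems 3.2 and 4.1 show that its lower bound of 1 holds for no other noise in our model, and quantify the failure under a change of temperature.

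Several of our tools are classical. The characterization of Gumbel noise by softmax choice probabilities is due to McFadden (1974) and Yellott (1977). Choosing a threshold with total exceedance probability $1/2$ is familiar from prophet inequalities and posted pricing (Chawla et al., 2010). The scale $\sqrt{2\log N}$ is the freezing point of the random energy model (Derrida, 1981), and the integration by parts behind Eq. (13) is standard in that setting (Talagrand, 2003).

## 8 CONCLUSION

The reward for dead experts does not depend on near-ties. It survives sampling at every fixed temperature other than 1, and every fixed noise with $\mathbb Ee^\xi<\infty$. Sampling from the clean gate is the only exact repair by i.i.d. additive noise. Gaussian noise keeps the infimum away from zero only if it also enters the gate and has standard deviation at least $(1-o(1))\sqrt{2\log N}$.

These results concern the values of the population loss over unrestricted top-1 routers. They do not describe training trajectories, or the load after noise is switched off at inference. The Gaussian exponents are asymptotic, and lower-order factors can matter with a few hundred experts. Noise that depends on the router, including multiplicative input jitter, lies outside our model.

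## A PROOF OF THE HALF-DEAD LIMIT

Proposition 4.3 is unchanged by exchanging $(f,A)$ with $(P,D)$, so we use the notation of Lemma 4.2 with fixed $\beta>1$. Convergence in probability refers to a random token.

Since $L\sim K_N\to0$, the two sides of each inequality in Eq. (9) have ratio tending to 1. For the same reason, $ad\sim N^2/4$ and $\mathbb EW\to1$. In particular, $a/N\to1/2$.

By Eq. (6), $q(A)$ and $p(D)$ tend to 1 in probability. The variable $W-1+q(D)+p(A)$ is nonnegative and has mean tending to zero, so $W\to1$ in probability. The bounds $X\ge q(A)$ and $Y\ge p(D)^{(1+\beta)/2}$ then give $X,Y\to1$ in probability.

**Soft mass.** Let $\nu=(1+\beta)/2>1$. For each $\epsilon>0$, strict convexity provides $C_\epsilon$ such that

$$|t-1|\le\epsilon+C_\epsilon\big(t^\nu-1-\nu(t-1)\big)\qquad(t\ge0).$$

Averaging over $t=dp_j$, $j\in D$, gives

$$\sum_{j\in D}|p_j-1/d|\le\epsilon+C_\epsilon\big(Y-1+\nu p(A)\big).$$

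Thus the bounded variable $\|p-u_D\|_1$ tends to zero in probability. Taking expectations proves $\mathrm{TV}(P,u_D)\to0$.

**Hard load.** Near-equality in the AM–GM step of Eq. (9) gives $b_A^2/a\sim\theta L/N$. Near-equality in the first step then gives $\sum_{i\in A}h_i^2\sim b_A^2/a$. Since $\sum_{i\in A}h_i\ge b_A$,

$$\Big(\sum_{i\in A}\Big|\frac{h_i}{b_A}-\frac1a\Big|\Big)^2\le a\sum_{i\in A}\Big(\frac{h_i}{b_A}-\frac1a\Big)^2\le\frac a{b_A^2}\sum_{i\in A}h_i^2-1\longrightarrow0. \tag{15}$$

Now consider $B_A/b_A$ and $B_D/b_D$ with weights $\theta$ and $1-\theta$. Their weighted arithmetic mean has expectation 1. Their weighted geometric mean is $(1+o(1))W$, by Eq. (8) and near-equality in the Hölder step. The nonnegative difference of the two means therefore has expectation tending to zero, so both means tend to 1 in probability.

The equality case of AM–GM and compactness give $B_A/b_A\to1$ in probability. Since $B_A=\sqrt\rho\,X$, we also have $\sqrt\rho/b_A\to1$ in probability. Finally, $h_i\ge\mathbb E\sqrt{p_iq_i}\ge\mathbb E[\sqrt\rho\,q_i]$, so

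$$\sum_{i\in A}\Big(f_i-\frac{h_i}{b_A}\Big)_+\le\mathbb E\Big(1-\frac{\sqrt\rho}{b_A}\Big)_+\longrightarrow0.$$

With Eqs. (6) and (15), this gives $\mathrm{TV}(f,u_A)=f(D)+\sum_{i\in A}(f_i-1/a)_+\to0$. ∎

## B PROOF OF THE FIXED-NOISE CRITERION

Letting $N\to\infty$ in Eq. (2) for each fixed $m$ shows that $\Lambda_N\to\inf_m\phi_m$.

This limit is positive exactly when $\inf_n\kappa_n>0$. Sufficiency follows from Theorem 5.1. If instead $\inf_n\kappa_n=0$, Eq. (12) bounds the limit by $4e^{-M}$ for every $M\ge1$.

Write $\eta=\zeta+G$, with $\zeta=0$ for clean gates and $\zeta=\xi$ for noisy gates. Since $\Pr(G>t)\asymp\min\{1,e^{-t}\}$ on $\mathbb R$,

$$\Pr(\eta>t)\asymp\mathbb E\min\{1,e^{\zeta-t}\}.$$

This tail is everywhere positive, and a fixed translation changes it by a bounded factor. It remains to show that $\inf_n\kappa_n>0$ is equivalent to $\Pr(\xi>t)\asymp\Pr(\eta>t)$ as $t\to\infty$.

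Suppose $0<\kappa<\inf_n\kappa_n$. The two suprema in Eq. (10), taken over all $0<r\le1/2$, are then finite and have nonpositive sum. A translation $\eta+c$ makes both nonpositive. As in Section 5.1, each of $\Pr(\xi>t)$ and $\Pr(\eta+c>t)$ is then at least $\kappa$ times the other for large $t$. Removing the translation gives the required comparison.

Conversely, if the tails are comparable for large $t$, positivity and monotonicity make them comparable on all of $\mathbb R$. Choose $\kappa>0$ so that each is at least $\kappa$ times the other. Evaluating at $U(r)$ and $V(r)$ gives $U(r)\le V(\kappa r)$ and $V(r)\le U(\kappa r)$. Hence $\kappa_n\ge\kappa$ for all $n$. ∎

## C THE GAUSSIAN EXPONENTS

By Theorem 5.1, it suffices to find the exponent of $\kappa_n$ when $n=N^{1+o(1)}$. Assume first that $s<\infty$.

**Quantiles.** Gaussian quantiles satisfy $U(r)=\sigma\big(\sqrt{2\log(1/r)}+O(1)\big)$ uniformly for $0<r\le1/2$. We claim that, uniformly over bounded $x\ge\log2/\log N$,

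$$\frac{U(N^{-x})}{\log N}=2s\sqrt x+o(1),\qquad \frac{V(N^{-x})}{\log N}=v(x)+o(1),$$

where $v(x)=x$ for clean gates and, for noisy gates,

$$v(x)=\max_{0\le y\le x}\{2s\sqrt y+x-y\}=\begin{cases}2s\sqrt x,&x\le s^2,\\ x+s^2,&x\ge s^2.\end{cases} \tag{16}$$

Only the noisy case needs proof. For $0<y<x$, independence shows that $V(N^{-x})$ is at least $U(N^{-y})$ plus the upper $N^{-(x-y)}$-quantile of $G$. Optimizing over $y$ gives the lower bound.

For the upper bound, use $\mathbb Ee^{t\eta}=\Gamma(1-t)e^{t^2\sigma^2/2}$ for $0<t<1$. Markov's inequality gives

$$\limsup\frac{V(N^{-x})}{\log N}\le\inf_{0<t<1}\Big(\frac xt+ts^2\Big)=v(x).$$

The convergence is uniform because the quantiles are monotone, $v$ is continuous with $v(0)=0$, and $V(1/2)=O(1+\sigma)=o(\log N)$.

For fixed $g>0$, it follows that $H_n(N^{-g})/\log N$ converges to

$$\Psi(g)=\max_{0\le x\le1}\big[2s\sqrt x-v(x+g)\big]+\max_{0\le x\le1}\big[v(x)-2s\sqrt{x+g}\big].$$

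If $\Psi$ is positive on $(0,g^\star)$ and negative on $(g^\star,\infty)$, then $\kappa_n=N^{-g^\star+o(1)}$. When $g^\star=0$, the upper bound is simply $\kappa_n\le1$.

**Clean gates.** The first maximum is $k-g$, where $k=s^2$ for $s\le1$ and $k=2s-1$ for $s\ge1$. The second maximand is convex in $x$, so its maximum is at an endpoint. Thus

$$\Psi(g)=\max\big\{k-g-2s\sqrt g,\ \ 1+k-g-2s\sqrt{1+g}\big\}.$$

Both expressions strictly decrease in $g$. Their roots are

$$\big(\sqrt{s^2+k}-s\big)^2=\omega(s),\qquad \big(\sqrt{2+k+s^2}-s\big)^2-1=\alpha(s).$$

Hence $g^\star=\max\{\alpha(s),\omega(s)\}$. If $s=\infty$, the Gumbel quantiles are negligible, and $H_n(N^{-g})/(s_N\log N)\to2-2\sqrt g$. This gives $g^\star=1$.

**Noisy gates.** For $1<s\le\infty$, Eq. (13) already gives exponent zero. Let $s\le1$. By Eq. (16), $v(x+g)\ge2s\sqrt x+g$, with equality at $x=s^2$. The first maximum is therefore $-g$.

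The second maximand is nonpositive on $[0,s^2]$ and convex on $[s^2,1]$. Writing $J(g)=1+s^2-g-2s\sqrt{1+g}$, we obtain

$$J(g)\le\Psi(g)\le\max\{J(g),-g\}.$$

The function $J$ strictly decreases and vanishes at $\alpha(s)$. Hence $g^\star=\alpha(s)$, which completes the proof of Theorem 6.1. ∎
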